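# A short proof of the first- and second-order sensitivity results for the penalized $H^1$-projection onto the Gibbs simplex

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49K40, 90C31.

*Key words and phrases.* Gibbs simplex, metric projection, Moreau-Yosida regularization, path-following, optimal value function.

## Abstract

A short, self-contained proof is given of the sensitivity results of Adam, Hintermüller and Surowiec for the quadratically penalized $H^1$-projection onto the Gibbs simplex over a bounded open set. One elementary two-sided estimate is evaluated at two points. The first evaluation yields Lipschitz and Hölder continuity of the solution path, its strong convergence, and continuous differentiability of the value function. The second yields the right derivative of the path and the right second derivative of the value function, with no condition on the active sets. Neither weak convergence nor compactness is used.

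## 1 Introduction

Phase-field models with $n$ phases, as used in inpainting, data classification and topology optimization, involve non-negative functions $u_1,\dots,u_n$ that sum to one. Projected gradient methods for these models lead to the problem

$$\theta_\infty:=\min\Big\{\tfrac12\|u-\varphi\|^2 \text{ over } u\in\mathcal G\Big\},\tag{P}$$

where

$$\mathcal G:=\{u\in\mathbb V \mid \mathbf 1^\top u=1,\ u_i\ge0 \text{ a.e.},\ i=1,\dots,n\}$$

is the Gibbs simplex. Throughout, $\Omega\subset\mathbb R^N$ is non-empty, open and bounded, $\mathbb V:=H^1(\Omega)^n$ carries its usual inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and $\varphi\in\mathbb V$ is fixed. We write $\mathbf 1=(1,\dots,1)^\top$ and $s_+=\max(s,0)$. With the penalty

$$\beta(u):=\frac12\sum_{i=1}^n\int_\Omega(-u_i)_+^2\,dx+\frac12\int_\Omega|\mathbf 1^\top u-1|^2\,dx,$$

the Moreau-Yosida-type approximation of (P) for $\gamma\ge0$ reads

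$$\theta(\gamma):=\min\Big\{J_\gamma(u):=\tfrac12\|u-\varphi\|^2+\gamma\beta(u)\text{ over }u\in\mathbb V\Big\}.\tag{P$_\gamma$}$$

Path-following methods in the sense of Hintermüller and Kunisch [8] update $\gamma$ by means of a model of $\theta$. To justify such a model for (P), Adam, Hintermüller and Surowiec [1] proved a first- and second-order sensitivity result that needs no assumption on the active sets. It consists of [1, Theorem 2.1, Theorem 2.2, Proposition 2.4]. We prove all three statements and keep their numbering.

The proof in [1] treats continuity, convergence, and the first and second derivatives by separate arguments. It twice extracts a weakly convergent subsequence, identifies the limit, and returns to the full sequence. Its second-order part also needs an a priori bound on difference quotients, expansions of two multipliers, Hadamard differentiability of a superposition operator, and the compact embedding of $H^1(\Omega)$ into $L^2(\Omega)$. Here these arguments are replaced by two substitutions into the classical estimate (2) below.

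The second substitution rests on a known idea: solve the linearized problem first, and then estimate the residual of the resulting predictor. The closest instances we know are due to Christof, Clason, Meyer and Walther [4, Theorem 2.2], who perturb the right-hand side of $-\Delta y+\max(0,y)=u$, and to Wachsmuth [10, Theorem 12], who treats generalized equations. The latter theorem could be applied to differentiate our path, but its proof goes through resolvents, Minty's theorem and a contraction argument. Other general approaches use second-order epi-differentiability [5] or, in finite dimensions, coderivatives and proto-derivatives [6]. None of these results is used below. The contribution of this note is the reduction of the whole analysis to (2).

The shorter proof also gives slightly more than is stated in [1]. The path and the value function are globally Lipschitz on $[0,\infty)$, the right difference quotients of the path converge strongly, and no regularity of $\partial\Omega$ is required.

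Section 2 contains the statements and their proofs, and Section 3 gives a brief summary.

## 2 Sensitivity Analysis

We start with the gradient of the penalty. The symbol $\nabla$ always denotes the gradient of a functional with respect to the inner product of $\mathbb V$. Put $p(s):=\min(s,0)=-(-s)_+$ and define $\nabla\beta(v)\in\mathbb V$ by

$$(\nabla\beta(v),h)=\sum_{i=1}^n\int_\Omega p(v_i)h_i\,dx+\int_\Omega(\mathbf 1^\top v-1)\,\mathbf 1^\top h\,dx,\qquad h\in\mathbb V.$$

The functions $f(s)=\frac12p(s)^2$ and $f(s)=\frac12s^2$ have the non-decreasing, 1-Lipschitz derivatives $p(s)$ and $s$. Both therefore satisfy $0\le f(s+t)-f(s)-f'(s)t\le\frac12t^2$. Integrating and using $|\mathbf 1^\top h|^2\le n|h|^2$ gives

$$0\le\beta(v+h)-\beta(v)-(\nabla\beta(v),h)\le\tfrac{n+1}{2}\|h\|^2.\tag{1}$$

Thus $\beta$ is convex and Fréchet differentiable, and $\nabla J_\gamma(v)=v-\varphi+\gamma\nabla\beta(v)$. The set $\mathcal G=\{\beta=0\}$ is closed and convex, and it contains the constant $\frac1n\mathbf 1$.

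**Theorem 2.1.** *Let $L:=\|\nabla\beta(\varphi)\|$. In the setting of Section 1:*

1. *Problem* (P) *has exactly one solution $\bar u$, and* (P$_\gamma$) *has exactly one solution $\bar u^\gamma$ for each $\gamma\ge0$.*

2. *For all $\gamma,\delta\ge0$,*
$$\|\bar u^\gamma-\bar u^\delta\|\le L|\gamma-\delta|\qquad\text{and}\qquad\|\bar u^\gamma-\bar u^\delta\|\le\sqrt{2\beta(\varphi)}\,|\gamma-\delta|^{1/2}.$$

3. *As $\gamma\to\infty$, $\bar u^\gamma\to\bar u$ strongly in $\mathbb V$.*

4. *On $[0,\infty)$, the function $\theta$ is concave, non-decreasing and Lipschitz with constant $\beta(\varphi)$, and $0=\theta(0)\le\theta\le\theta_\infty$.*

*Proof.* Let $F$ be the sum of $\frac12\|\cdot-z\|^2$, with $z\in\mathbb V$, and a non-negative continuous convex functional. Then

$$\tfrac18\|v-w\|^2\le\tfrac12F(v)+\tfrac12F(w)-F\big(\tfrac{v+w}2\big).$$

On a non-empty closed convex set, minimizing sequences are therefore Cauchy, and $F$ has exactly one minimizer. This gives 1. Note that $\bar u^0=\varphi$ and $\nabla J_\gamma(\bar u^\gamma)=0$.

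For 4., observe that $\theta$ is an infimum of non-decreasing affine functions of $\gamma$, so it is concave and non-decreasing. Comparison with $\bar u$ and $\varphi$ gives $0\le\theta(\gamma)\le\min\{\theta_\infty,\gamma\beta(\varphi)\}$. By concavity, the slope of $\theta$ over any interval $[\delta,\gamma]$ is at most $\theta(\gamma)/\gamma\le\beta(\varphi)$.

We now derive the central estimate. By the left inequality in (1) and by completing the square,

$$J_\delta(w)\ge J_\delta(v)+(\nabla J_\delta(v),w-v)+\tfrac12\|w-v\|^2\ge J_\delta(v)-\tfrac12\|\nabla J_\delta(v)\|^2 .$$

Use the first inequality with base point $\bar u^\delta$, where the gradient vanishes, and then the whole chain with $w=\bar u^\delta$. This yields

$$\boxed{\ \tfrac12\|v-\bar u^\delta\|^2\le J_\delta(v)-\theta(\delta)\le\tfrac12\|\nabla J_\delta(v)\|^2\qquad\text{for all } v\in\mathbb V,\ \delta\ge0.\ }\tag{2}$$

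The first substitution is $v=\bar u^\gamma$. Since $J_\delta=J_\gamma+(\delta-\gamma)\beta$, we obtain for all $\gamma,\delta\ge0$

$$\tfrac12\|\bar u^\gamma-\bar u^\delta\|^2\le\theta(\gamma)+(\delta-\gamma)\beta(\bar u^\gamma)-\theta(\delta)\le\tfrac12(\delta-\gamma)^2\|\nabla\beta(\bar u^\gamma)\|^2.\tag{3}$$

For $\gamma=0$, the outer terms give $\delta\|\nabla\beta(\bar u^\delta)\|=\|\varphi-\bar u^\delta\|\le\delta L$. Hence $\|\nabla\beta\|\le L$ along the entire path, and (3) gives the Lipschitz bound in 2. For $\delta\le\gamma$, dropping a non-positive term in (3) gives

$$\tfrac12\|\bar u^\gamma-\bar u^\delta\|^2\le\theta(\gamma)-\theta(\delta).\tag{4}$$

Together with 4., this is the Hölder bound in 2.

Finally, $\theta$ is monotone and bounded, so (4) shows that $\bar u^\gamma$ is Cauchy as $\gamma\to\infty$. Call its limit $u^\star$. From $J_\gamma(\bar u^\gamma)\le\theta_\infty$ we get $\beta(u^\star)=0$ and $\frac12\|u^\star-\varphi\|^2\le\theta_\infty$. Thus $u^\star=\bar u$, which is 3. □

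The first derivative of $\theta$ can be read off from the same inequality.

**Theorem 2.2.** *The function $\theta$ is continuously differentiable on $(0,\infty)$, with*

$$\theta'(\gamma)=\beta(\bar u^\gamma).$$

*Proof.* By (3), $\theta(\delta)=\theta(\gamma)+(\delta-\gamma)\beta(\bar u^\gamma)+O(|\delta-\gamma|^2)$. The map $\gamma\mapsto\beta(\bar u^\gamma)$ is continuous by Theorem 2.1.2. □

**Remark 2.3** (Origin of the Ingredients)**.** The two halves of (2) are the quadratic growth inequality and the Polyak-Łojasiewicz inequality for a strongly convex function, cf. [9] and [7, Lemma 2.18]. The bound $\|\nabla\beta(\bar u^\gamma)\|\le L$ is classical for Yosida approximations, as is the use of a bounded monotone quantity to obtain the Cauchy property, cf. [3, Chapter II]. Since $\theta(\gamma)/\gamma$ is the Moreau envelope of $\beta$ at $\varphi$, Theorem 2.2 is an instance of a known formula, cf. [2] and, in finite dimensions, [6, Corollary 12].

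For the second-order result, fix $\gamma>0$ and define

$$q(d):=\frac12\int_\Omega|\mathbf 1^\top d|^2dx+\frac12\sum_{i=1}^n\Big(\int_{\{\bar u^\gamma_i=0\}}(-d_i)_+^2\,dx+\int_{\{\bar u^\gamma_i<0\}}d_i^2\,dx\Big).$$

The argument for (1) applies equally to $q$. Hence $q$ is convex and Fréchet differentiable, with

$$(\nabla q(d),h)=\sum_{i=1}^n\int_\Omega p'(\bar u_i^\gamma;d_i)\,h_i\,dx+\int_\Omega\mathbf 1^\top d\;\mathbf 1^\top h\,dx,\qquad p'(s;t):=\begin{cases}t,&s<0,\\ p(t),&s=0,\\ 0,&s>0.\end{cases}$$

In particular, $(\nabla q(d),d)=2q(d)$.

**Proposition 2.4.** *For each $\gamma>0$, the problem*

$$\min\Big\{\tfrac12\|d\|^2+(\nabla\beta(\bar u^\gamma),d)+\gamma q(d)\text{ over }d\in\mathbb V\Big\}\tag{D$_\gamma$}$$

*has exactly one solution $\bar d$, and $\eta^{-1}(\bar u^{\gamma+\eta}-\bar u^\gamma)\to\bar d$ strongly in $\mathbb V$ as $\eta\downarrow0$. Moreover, $\theta'$ has the right derivative*

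$$\begin{aligned}\lim_{\eta\downarrow0}\frac{\beta(\bar u^{\gamma+\eta})-\beta(\bar u^\gamma)}{\eta}&=-\sum_{i=1}^n\int_\Omega(-\bar u_i^\gamma)_+\bar d_i\,dx+\int_\Omega(\mathbf 1^\top\bar u^\gamma-1)\,\mathbf 1^\top\bar d\,dx\\&=-\|\bar d\|^2-2\gamma q(\bar d)\le0.\end{aligned}\tag{5}$$

Written out, (D$_\gamma$) is the problem of the same name in [1]. The first line of (5) is the formula given there for $\beta'(\bar u^\gamma;1)$, in which the sum over $i$ extends over both integrals. The remaining assertion of [1, Proposition 2.4], the concavity of $\theta$, was proved in Theorem 2.1.4.

*Proof.* Write $u:=\bar u^\gamma$. Up to a constant, the objective of (D$_\gamma$) equals $\frac12\|d+\nabla\beta(u)\|^2+\gamma q(d)$. As in the proof of Theorem 2.1.1, it has exactly one minimizer $\bar d$, and this satisfies

$$\bar d+\nabla\beta(u)+\gamma\nabla q(\bar d)=0.\tag{6}$$

We expand $\nabla\beta$ in the fixed direction $\bar d$. The terms coming from the equality constraint cancel exactly, so for all $h\in\mathbb V$ and $\eta>0$,

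$$\Big(\frac{\nabla\beta(u+\eta\bar d)-\nabla\beta(u)}\eta-\nabla q(\bar d),\,h\Big)=\sum_{i=1}^n\int_\Omega r_i^\eta h_i\,dx\le\|r^\eta\|_{L^2(\Omega)^n}\|h\|,$$

where

$$r_i^\eta:=\frac{p(u_i+\eta\bar d_i)-p(u_i)}\eta-p'(u_i;\bar d_i).$$

Since $p$ is piecewise linear, for a.e. $x$ we have $r^\eta_i(x)=0$ once $\eta$ is small enough. Also $|r_i^\eta|\le2|\bar d_i|$. By dominated convergence, $r^\eta\to0$ in $L^2(\Omega)^n$ as $\eta\downarrow0$, and hence

$$\nabla\beta(u+\eta\bar d)=\nabla\beta(u)+\eta\nabla q(\bar d)+o(\eta)\quad\text{in }\mathbb V.$$

It follows that

$$\nabla J_{\gamma+\eta}(u+\eta\bar d)=\big[u-\varphi+\gamma\nabla\beta(u)\big]+\eta\big[\bar d+\nabla\beta(u)+\gamma\nabla q(\bar d)\big]+o(\eta).$$

The first bracket vanishes by optimality of $u$, and the second by (6). The second substitution into (2), namely $v=u+\eta\bar d$ with $\delta=\gamma+\eta$, therefore gives

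$$\|\bar u^{\gamma+\eta}-u-\eta\bar d\|\le\|\nabla J_{\gamma+\eta}(u+\eta\bar d)\|=o(\eta).$$

This is the asserted strong convergence. By (1), it implies $\beta(\bar u^{\gamma+\eta})-\beta(u)=\eta(\nabla\beta(u),\bar d)+o(\eta)$, which is the first line of (5). Testing (6) with $\bar d$ gives the second line. □

**Remark 2.5** (The Second Derivative is One-Sided)**.** In general, $\theta$ is not twice differentiable. Take $|\Omega|=1$, $n=2$ and $\varphi\equiv(1,3)^\top$. For $0\le\gamma\le1$, the equation $\nabla J_\gamma=0$ is solved by the constant $\bar u^\gamma=\varphi-\frac{3\gamma}{1+2\gamma}\mathbf 1$. Thus $\theta'(\gamma)=\frac92(1+2\gamma)^{-2}$ on $(0,1]$, and the left derivative of $\theta'$ at $\gamma=1$ is $-\frac23$. At this point $\bar u^1\equiv(0,2)^\top$, and (6) is solved by $\bar d\equiv-\frac15(1,2)^\top$. By (5), the right derivative is $-\frac35$.

## 3 Summary

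The sensitivity results of [1] follow from evaluating (2) at a point $\bar u^\gamma$ of the path and at the predictor $\bar u^\gamma+\eta\bar d$. Beyond elementary convexity, the only tools are the completeness of $\mathbb V$, the Riesz representation theorem, and one application of dominated convergence. Compactness is unnecessary for two reasons. The increments of $\theta$ control those of the path, and the nonsmooth term is expanded in one fixed direction rather than along a family of unknown difference quotients.

## References

Statement numbers and comparisons refer to the preprint versions listed.

[1] L. Adam, M. Hintermüller, and T. M. Surowiec. A semismooth Newton method with analytical path-following for the $H^1$-projection onto the Gibbs simplex. WIAS Preprint No. 2340, Berlin, 2016.

[2] H. Attouch. *Variational Convergence for Functions and Operators*. Pitman, Boston, 1984.

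[3] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, Amsterdam, 1973.

[4] C. Christof, C. Clason, C. Meyer, and S. Walther. Optimal control of a non-smooth semilinear elliptic equation. arXiv:1705.00939, 2017.

[5] C. Christof and G. Wachsmuth. Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators. arXiv:1711.02720, 2017.

[6] M. P. Friedlander, A. Goodwin, and T. Hoheisel. From perspective maps to epigraphical projections. arXiv:2102.06809, 2021.

[7] G. Garrigos and R. M. Gower. Handbook of convergence theorems for (stochastic) gradient methods. arXiv:2301.11235, 2023.

[8] M. Hintermüller and K. Kunisch. Path-following methods for a class of constrained minimization problems in function space. *SIAM Journal on Optimization*, 17(1):159–187, 2006.

[9] B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3(4):864–878, 1963.

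[10] G. Wachsmuth. From resolvents to generalized equations and quasi-variational inequalities: existence and differentiability. arXiv:2109.13569, 2021.
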